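# A Fixed-Lag Smoother Beats the Batch Smoother under Degenerate Motion and Small Noise, with Application to Visual Inertial SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-lag smoother (FLS) is usually regarded as an affordable approximation of the batch smoother. We prove that it can be far more accurate when the motion leaves one direction unobservable, as a steady turn does with the scale in monocular visual inertial SLAM. We consider time-invariant models with Gaussian noise of small size $\sigma$, a known initial state, and coordinates in which that direction is constant. We assume a nondegeneracy condition, which we verify for steady turns in periodic scenes.

The batch smoother is then inconsistent. Its error after $T$ steps has order $\sigma^2T^{3/2}$ from $T=1/\sigma$ until nearly $\sigma^{-4/3}$. An FLS with lag $\log^2(1/\sigma)$ keeps an error of order $\sigma\sqrt T$ until nearly $\sigma^{-2}$, with asymptotic variance within a factor of two of the local minimax bound. One explicit Gaussian law covers the batch smoother and all lags from $\log^2(1/\sigma)$ to order $1/\sigma$. In this law the true variance increases with the lag, while the reported variance does not depend on it.

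A bounded lag causes a systematic drift unless an explicit coefficient vanishes. In a one-dimensional visual inertial model it never vanishes, so a slowly growing lag beats both the iterated filter and the batch smoother by a power of $\sigma$.

## Introduction

Vehicles that navigate with a camera and an inertial measurement unit (IMU) need accurate estimates and trustworthy covariances in real time. Their estimators differ mainly in how long they keep relinearizing a measurement. A filter stops at once, an FLS after $L$ steps, and a batch smoother never stops.

The usual view is that a longer lag is better and that marginalization is what makes covariances unreliable. Huai et al. (2021) showed that, with an approximation of the IMU Jacobians, right invariant errors stop marginalization from creating information about position and heading. They used the batch smoother as the reference for consistency, and they assumed that noise does not interfere with observability. They left the consistency of the normally observable variables for future work.

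Scale is such a variable, but it becomes unobservable under constant body acceleration (Wu et al. 2017). Here noise does interfere. The estimated trajectory is never exactly degenerate, so the estimator takes its own jitter for excitation. We determine the consequences as a function of the lag.

Under the assumptions stated below, our contributions are the following.

- We find the limit law of the error and the reported variance of the batch smoother. It is inconsistent although it marginalizes nothing.
- We extend the law to FLSs. Marginalization reduces the error by a power of $\sigma$, to within a constant factor of what any estimator can achieve.
- We compute the drift caused by a bounded lag. When its coefficient is nonzero, both ends of the range of lags lose to the middle.
- We verify the hypotheses of the limit law for three-dimensional monocular visual inertial SLAM with random walk biases on a steady turn.

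The next sections review earlier work, state the theorems, and apply them to two models. The proofs are in the supplementary material. The paper reports no simulations.

## Related Work

Spurious information about position and heading can be prevented by first estimate Jacobians (Huang, Mourikis, and Roumeliotis 2010; Dong-Si and Mourikis 2011) or by invariant errors (Barrau and Bonnabel 2015; Huai et al. 2021). Lisus, Cohen, and Forbes (2023) gave general sufficient conditions for sliding windows, and Cohen, Korotkine, and Forbes (2026) analyzed anchored landmarks in filters. These are nullspace results for directions that are unobservable under every motion. Our results do not contradict them.

The loss of scale under weak excitation has been studied through observability and remedied with additional sensors (Wu et al. 2017; Delaune, Bayard, and Brockers 2021; Hailu et al. 2026). Empirical comparisons favor bundle adjustment over filtering (Strasdat, Montiel, and Davison 2012), and windows over single updates when a delay is unknown (Kelly 2026). We know of no earlier error law in terms of the lag under degenerate motion.

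Several ingredients have counterparts in other fields. Noise in an estimated Jacobian inflates the variance of a static parameter estimated from many weak moments (Newey and Windmeijer 2009). Ljung (1979) analyzed the bias of the extended Kalman filter as a parameter estimator, and our bounded-lag drift is of that kind. The exponent $3/2$ is that of an elastic line under random forces (Larkin 1970). Our averaging lemma is a discrete borderline form of the argument of Young (1936).

## Methodology

This section formulates the problem, defines the smoothers, and states the results.

### Problem Formulation

**State variables.** The state at step $k$ is $x_k=(s_k,w_k)\in\mathbb R\times\mathbb R^m$. The scalar $s_k$ is the degenerate coordinate, for instance the logarithm of scale. Position and heading have been removed by using relative variables. Coordinates are centered so that the true trajectory is $x_k=0$, and $x_0$ is known. Put
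$$u_k=(s_k-s_{k-1},\,w_k),\qquad z_k=(w_{k-1},\,u_k).$$

**Measurements.** After whitening, the measurements and process constraints of step $k$ are
$$y_k=H(s_{k-1},z_k)+\sigma\varepsilon_k,\tag{1}$$
where the $\varepsilon_k$ are independent standard Gaussian vectors and $H$ is smooth near the origin. With $B(s)=\partial_zH(s,0)$, we assume:

- **(A1)** $H(s,0)=0$ for all small $s$.
- **(A2)** $B(0)z_k=0$ implies $u_k=0$.

By (A1), a common shift of all $s_k$ is unobservable, and its direction is a constant vector. This is the property that invariant errors provide for position and heading. By (A2), nothing else is unobservable.

### Batch Smoother and FLS

At time $t$, the FLS with lag $L\ge1$ has marginalized $n=(t-L)_+$ factors. Following Huai et al. (2021), we keep them in the objective
$$E_t=\sum_{k=1}^t|r_k|^2,\qquad r_k=y_k-h_k(s_{k-1},z_k).\tag{2}$$
For $k>n$, $h_k=H$. For $k\le n$, $h_k$ is the first order Taylor polynomial of $H$ at $(\bar s_k,\bar z_k)$, the estimate of $(s_{k-1},z_k)$ at time $k+L-1$. The case $L=1$ is the iterated filter, and $L\ge t$ is the batch smoother.

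Let $\lambda=\log(1/\sigma)$, and let $\rho>0$ be a small constant depending on $H$. The estimate is any measurably chosen minimizer of $E_t$ subject to $|x_k|\le\rho$ and the residual gate $|r_k|\le\sigma\lambda$ for all $k\le t$. It is zero if no trajectory qualifies. We will show that these constraints are inactive, so the estimate is an ordinary local minimizer of the Schur complement objective.

Write $\hat s_t$ for the estimate of $s_t$ at time $t$. The reported variance $P_t$ is the $s_t$ entry of $\sigma^2(J^\top J)^{-1}$, where $J$ is the Jacobian of the residuals in (2).

### Information Induced by Noise

On two-sided sequences define $(\mathcal Bu)_k=B(s)z_k$. By (A2), $M=(\mathcal B^\top\mathcal B)^{-1}$ exists. Let $\Pi=I-\mathcal BM\mathcal B^\top$, let a prime denote $\partial_s$, and set
$$\hat u=M\mathcal B^\top\varepsilon,\qquad \nu=\Pi\varepsilon,\qquad a=\mathcal B'\hat u,\qquad f_k=a_k^\top\nu_k .\tag{3}$$
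These are the normalized jitter of the estimate, the residual, the Jacobian in the degenerate direction, and the force that the residual exerts in that direction. The sequences $\hat u$ and $\nu$ are independent.

Let $\xi_k$ be the first component of $\hat u_k$, and let $\hat z_k$ be the $z$-vector formed from $\hat u$. Let $\hat z_k^L$ be the analogous least squares estimate from $(\varepsilon_i)_{i<k+L}$, and put $\delta^L=\hat z_0^L-\hat z_0$. Define
$$q=\sum_j\mathbb E\,\xi_0\xi_j>0,\qquad \kappa=\mathbb E|(\Pi a)_0|^2,\qquad b_L=\mathbb E\,(B'\delta^L)^\top B\delta^L .\tag{4}$$
Quantities without an argument are evaluated at $s=0$ unless stated otherwise. The number $\kappa$ is the spurious information gained per step. It does not shrink with $\sigma$.

### Error of the Smoothers

Measure the horizon and the lag by $\tau=\sigma\sqrt{q\kappa}\,T$ and $\ell=\sigma\sqrt{q\kappa}\,L$, and put
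$$P=\sigma\sqrt{\frac q\kappa}\tanh\tau,\qquad
V=\sigma\sqrt{\frac q\kappa}\left[\tau+\int_0^\tau\big(\min(v,\ell)+\tanh(v-\ell)_+\big)^2dv\right].\tag{5}$$
"With high probability" means that the failure probability is smaller than every power of $\sigma$.

**Theorem 1 (limit law).** *Assume (A1), (A2) and $\kappa>0$, and fix $0<\eta<1/2$. Let $\sigma\to0$ with $T\ge\sigma^{-2/3}$ in one of two cases:*

- *(F) $\lambda^2\le L\le\min(T,\lambda/\sigma)$ and $T\le\sigma^{-2+\eta}$;*
- *(B) $L=T\le\sigma^{-4/3+\eta}$.*

*With high probability, no constraint is active at any $t\le T$, and $\max_{t\le T}|\hat s_t|\le\lambda^C\sqrt V$ for a constant $C$. Moreover,*
$$\hat s_T/\sqrt V\Rightarrow N(0,1),\qquad \mathbb E\hat s_T^2/V\to1,\qquad P_T/P\to1\ \text{in probability}.$$

Thus the normalized estimation error squared (NEES), $\hat s_T^2/P_T$, is asymptotically $V/P$ times a $\chi_1^2$ variable. In units of $\sigma\sqrt{q/\kappa}$, the extreme cases are:

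| Estimator | True variance | Reported variance |
|---|---|---|
| FLS with $\lambda^2\le L=o(1/\sigma)$ | $2\tau-\tanh\tau$ | $\tanh\tau$ |
| Batch smoother | $\tau+\tau^3/3$ | $\tanh\tau$ |

Between them, $V$ increases strictly with $\ell<\tau$. All these estimators are overconfident, and the batch smoother is the most overconfident.

The proof gives the leading terms
$$\hat s_T\approx\sigma\sum_{k\le T}\xi_k+\sum_{k\le T}G_kf_k,\qquad
G_k=\sigma^2q\min(k,L)+\sigma\sqrt{\tfrac q\kappa}\tanh\!\big(\sigma\sqrt{q\kappa}\,(k-L)_+\big).\tag{6}$$
They explain the reversal. In the batch problem the spurious information enters $J^\top J$, but relinearization cancels its restoring effect. The response $G_k$ to the random force therefore grows without bound. Marginalization freezes the spurious information into an actual quadratic cost, which caps the response.

The lag should nevertheless not be too short.

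**Theorem 2 (bounded lag).** *Assume (A1) and (A2). Fix $L$ and $2/3<\alpha<1$, and let $T=\lfloor\sigma^{-\alpha}\rfloor$. With high probability, no constraint is active at any $t\le T$, and*
$$\hat s_T=\big(\tfrac12qb_L+o(1)\big)\sigma^2T^2 .$$

**Theorem 3 (lower bound).** *Assume (A1) and (A2), and let $T\to\infty$ with $\sigma^2T\to0$. There are trajectories $x(\theta)$, linear in $\theta$ and with $s_T=\theta$, such that every estimator $\tilde s$ satisfies, for each $K>0$,*
$$\liminf_{\sigma\to0}\ \sup_{|\theta|\le K\sigma\sqrt T}\frac{\mathbb E_\theta(\tilde s-\theta)^2}{\sigma^2qT}\ge1-\frac C{K^2}.$$
*Under the conditions of Theorem 1, $(\hat s_T-\theta)/\sqrt V\Rightarrow N(0,1)$ on these trajectories as well.*

For $\lambda^2\le L=o(1/\sigma)$ we have $V\le(2+o(1))\sigma^2qT$, so the FLS is within a factor of two of this bound. Applying Theorems 1 and 2 at suitable times $t\le T$ compares the three kinds of estimator on one run.

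**Corollary.** *Assume (A1), (A2) and $\kappa>0$. Let $T=\lfloor\sigma^{-\alpha}\rfloor$ with $1<\alpha<2$. For every $\eta>0$, with probability tending to one, $\max_{t\le T}|\hat s_t|$ is*

- *at least $\sigma^{\eta}$ for any fixed lag with $b_L\ne0$;*
- *at least $\sigma^{(2-3\alpha/2)_++\eta}$ for the batch smoother;*
- *at most $\sigma^{1-\alpha/2-\eta}$ for the lag $\lceil\lambda^2\rceil$.*

For small $\eta$, the last bound is below the other two by a power of $\sigma$.

## Results on Visual Inertial Models

### A Cart on a Straight Road

A cart has speed $v_k=e^{s_k}$ and accelerometer bias error $w_k$. The camera measures relative changes of speed, the accelerometer measures absolute changes, and the bias is a random walk:
$$H=(s_k-s_{k-1},\ \ v_k-v_{k-1}+w_k,\ \ w_k-w_{k-1}).$$
Both (A1) and (A2) hold. At frequency $\theta$, with $c=2-2\cos\theta$, the Fourier symbols satisfy $M_{11}=(1+c)/(1+2c)$ and $\Pi_{22}=c/(1+2c)$. The constant $q$ is $M_{11}$ at $\theta=0$, and $\kappa$ is the mean of $M_{11}\Pi_{22}$ over $\theta$.

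The normal equation for $s_k-s_{k-1}$ shows that its smoothing correction is $-1/2$ times the correction $\delta w$ of $w_k$. Hence $b_L=-\mathbb E(\delta w)^2/4$. After eliminating $s_k-s_{k-1}$, the bias is a unit random walk observed in noise of variance 2. Its filter variance is 1, its smoother variance is $2/3$, and its smoother gain is $1/2$. So $\mathbb E(\delta w)^2=4^{1-L}/3$, and
$$q=1,\qquad \kappa=\tfrac{11}{54},\qquad b_L=-\tfrac13\,4^{-L}.$$
All three parts of the corollary apply, for every fixed lag.

### Monocular Visual Inertial SLAM on a Steady Turn

Let the camera sit at the IMU origin, and let both be sampled at unit time steps. The unknowns are the attitudes $\mathbf R_i$, velocities $\mathbf v_i$, biases $\mathbf b_i^g,\mathbf b_i^a$, and landmarks. Positions obey $\mathbf p_{i+1}=\mathbf p_i+(\mathbf v_i+\mathbf v_{i+1})/2$. The factors are the image projections, the bias increments, and the IMU readings
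$$\mathrm{Log}(\mathbf R_i^\top\mathbf R_{i+1})+\mathbf b^g_i,\qquad \mathbf R_i^\top(\mathbf v_{i+1}-\mathbf v_i-\mathbf g)+\mathbf b^a_i .$$
Their noises are independent and Gaussian, with covariances $\sigma^2$ times fixed positive definite matrices.

A *steady turn* is $\mathbf R_i=\mathbf Z^i\mathbf R_0$, $\mathbf v_i=\mathbf Z^i\mathbf v_0\ne0$, where $\mathbf Z$ rotates about gravity by an angle $0<|\phi|<\pi/2$. We call the scene *periodic and rigid* if the frames form blocks of $N\ge10$ with these properties:

- The finite pattern of landmarks and tracks repeats from block to block under the motion.
- Each track lies in two consecutive blocks, and its landmark is assigned to one of them.
- The views that a block has of its own landmarks determine its poses and those landmarks infinitesimally, up to a similarity.

One step of (1) is one block. Its variables are expressed relative to the last position and heading of the previous block. Let $s_k$ be the logarithm of its last speed. Let $w_k$ consist of smooth coordinates for the attitudes and for the velocities and landmarks divided by that speed, together with the biases. Each accelerometer bias is shifted by the block's last body acceleration $\mathbf R_{kN-1}^\top(\mathbf v_{kN}-\mathbf v_{kN-1})$.

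Centering at the truth only translates these coordinates, so the smoother does not need to know the truth. Since biases enter additively, centering also turns their random increments into the noise in (1).

**Theorem 4.** *A steady turn in a periodic and rigid scene satisfies (A1), (A2) and $\kappa>0$, for every choice of the noise covariances.*

Theorems 1–3 therefore hold for this problem, and the FLS beats the batch smoother as in the corollary. We have not determined whether $b_L\ne0$ in this model.

## Conclusion

Under a steady degenerate motion with small noise and $\kappa>0$, the batch smoother is neither consistent nor rate optimal. An FLS with a slowly growing lag is rate optimal for nearly $\sigma^{-2}$ steps, and it owes this to marginalization. Its reported variance is still too small, and (5) gives the correct asymptotic value.

The analysis covers one degenerate direction and exact likelihood factors. Several degenerate directions, excitation comparable to the noise, and preintegrated factors with frozen weights remain open.

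# Supplementary Material

The proofs are arranged as follows.

- Section A collects the tools.
- Sections B and C analyze the window and the marginalized factors, and Section D combines them to prove Theorem 1.
- Sections E, F and G prove Theorems 2, 3 and 4.

We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le C\lambda^CY$, with $C$ independent of $\sigma,t,L,T$. Terms smaller than every power of $\sigma$ are omitted. For a sequence $v$ and an integer interval $I=(j,k]$, put
$$\Delta v_k=v_k-v_{k-1},\qquad v(I)=v_k-v_j,\qquad \|v\|=\max_i|v_i|,\qquad [v]=\max_{i\ne j}\frac{|v_i-v_j|}{\sqrt{|i-j|}}.$$

## A. Preliminaries

Replace $H(s,z)$ by $H(\chi(s),z)$, where $\chi$ is smooth, bounded by $2\rho$, equal to the identity on $[-\rho,\rho]$, and constant near $\pm\infty$. The quantities in (3) and (4) are then defined for all real $s$.

### A.1. Decay and Averaging

Build operators $\mathcal B_1,\mathcal B_2$ from any matrices within $O(\rho)$ of $B(0)$, on $[1,t]$, $(-\infty,t]$ or $\mathbb Z$. By (A2), the symmetric part of the banded matrix $\mathcal B_1^\top\mathcal B_2$ is uniformly positive definite. The inverse of a bounded and boundedly invertible banded matrix decays exponentially off the diagonal (Demko, Moss, and Smith 1984). Hence every principal submatrix of $\mathcal B_1^\top\mathcal B_2$ has an inverse with entries $O(\gamma^{|i-k|})$, for a fixed $\gamma<1$.

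A *field* is a stationary sequence $g_k(s)$ of polynomials of degree at most two in $\varepsilon$, whose coefficients and their $s$-derivatives decay exponentially away from $k$. The fields $\xi$, $\nu$, $a$ and $f$ are centered. The field $a_k^\top(\Pi a)_k$ has mean $\kappa(s)$, because $\Pi$ is a translation invariant orthogonal projector.

Only finitely many centered fields occur below. With high probability, all of them satisfy
$$\sup_s\Big|\sum_{k\in I}g_k(s)\Big|+\sup_s\Big|\sum_{k\in I}g_k'(s)\Big|\le\lambda^2\sqrt{|I|}\quad\text{for all }I\subset[0,2\sigma^{-2}].\tag{7}$$
Indeed, these sums and their derivatives have variance $O(|I|)$. By Gaussian hypercontractivity (Janson 1997), their $L^j$ norms are $O(j\sqrt{|I|})$. Bound each supremum by the value at zero plus the integral of the absolute derivative. Then use Markov's inequality with $j$ a small multiple of $\lambda^2$, and a union bound.

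With high probability we also have $|\varepsilon_k|\le\lambda^{2/3}+\sigma^3|k|$ for all $k$. All pathwise estimates are made on these two events.

**Lemma 1.** *Let $g$ be a centered field, and let $v,\theta$ be arbitrary sequences on $I$, which may depend on all the noise. For $j\in I$,*
$$\sum_{k\in I}\big(v_kg_k(\theta_k)-v_jg_k(\theta_j)\big)\lesssim|I|\,\big([v]+\|v\|[\theta]\big).\tag{8}$$

*Proof.* On a subinterval $I'$, changing the frozen values $(v_j,\theta_j)$ to those of an index within distance $O(|I'|)$ costs $\tilde O(|I'|([v]+\|v\|[\theta]))$, by (7). Bisect $I$ repeatedly, and refreeze each half at one of its own indices. Each of the $O(\lambda)$ levels costs at most the right side of (8). ∎

We also use a *damping estimate*. Suppose that $c\min(\sigma(k-1),1)\le c_k\le C$ for positive constants $c,C$, and that
$$v(I)=-\sigma\sum_{k\in I}c_kv_{k-1}+O(E)\quad\text{whenever }|I|\le1/\sigma .$$
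Then $\|v\|=O(|v_0|+E)$. To see this, use variation of constants and sum by parts on blocks of length $\lfloor1/\sigma\rfloor$. The weights $\prod(1-\sigma c_k)$ are monotone and decay geometrically from block to block. The same estimate holds in reversed time.

### A.2. Stationarity Equations

Suppose that the earlier linearization points satisfy $|\bar s_k|\le\rho$ and $|\bar z_k|\le\sigma\lambda$. This will be verified inductively. A feasible trajectory has
$$|h_k-B(0)z_k|\le C\rho|z_k|+C\sigma\lambda,$$
so (A2) and the gate give $\|z\|\le C\sigma\lambda$.

We may therefore replace the window factors, without changing $E_t$ on the feasible set, by
$$h_k=B(0)z+\psi\big(z/(\sigma\lambda^2)\big)\big(H(s,z)-B(0)z\big).$$
Here $\psi$ is smooth, equals one on the unit ball, and vanishes outside the ball of radius two. The modified residual is an affine map plus a bounded map, and the affine map is injective by (A2) and induction on $k$. So unconstrained global minimizers exist.

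We will show that every such minimizer has $\|z\|\le\sigma\lambda$ and is strictly feasible. They are then exactly the estimates defined in the main text.

At a minimizer put $A_k=\partial_sh_k$ and $B_k=\partial_zh_k$, and let $\mathcal B_h$ be the operator built from the $B_k$. Let $\mathbf e$ be the constant sequence $u_k=(1,0)$. Define $p_k=\sigma^{-1}\sum_{i>k}A_i^\top r_i$. Differentiating in $u$ gives
$$(\mathcal B_h^\top r)_k=-\sigma p_k\mathbf e_k,\qquad -\Delta p_k=A_k^\top r_k/\sigma,\qquad p_t=0.\tag{9}$$

In the window, $h_k=\tilde B_kz_k$ for a secant matrix $\tilde B_k$. For $k\le n$,
$$h_k=B_kz_k+A_kd_k+\tilde O(\sigma^2),\qquad d_k=s_{k-1}-\bar s_k,\qquad |A_k|\le C\sigma\lambda .$$
All $B_k$ and $\tilde B_k$ are within $O(\rho)$ of $B(0)$. Exponential decay gives
$$\|u\|+\|r\|\le C\sigma\big(\lambda^{2/3}+\lambda\|d\|+\|p\|\big).\tag{10}$$

Say that an index is *near* $k$ if it is within $\lambda^{3/2}$ of $k$. Restricting to these indices gives (10) at $k$ with the norms on the right taken near $k$. Boundary values enter only with the negligible factor $\gamma^{\lambda^{3/2}}$.

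The same restriction lets us *freeze* coefficients. If near $k$
$$r=\tilde y-\mathcal B(s)u+O(\beta),\qquad \mathcal B(s)^\top r=-\sigma p_k\mathbf e+O(\beta),$$
then at $k-1$ and $k$
$$u=M\mathcal B^\top\tilde y+\sigma p_kM\mathbf e+O(\beta),\qquad r=\Pi\tilde y-\sigma p_k\mathcal BM\mathbf e+O(\beta).\tag{11}$$
Near the final time, the same holds with the operators on $(-\infty,t]$. The sequence $M\mathbf e$ is constant, and its first component is $q(s)$. We call its $z$-vector $z^{\mathbf e}(s)$.

## B. The Window

Put $\vartheta=\sigma+\sigma^2L$. In both cases of Theorem 1, $\sigma^2L^{3/2}\le\sigma^\eta$ and $\vartheta\sqrt T\lesssim\sigma^{\eta/2}$. Let $n'=n+3\lceil\lambda^{3/2}\rceil$ if $n>0$, and let $n'=0$ otherwise.

**Lemma 2.** *On $[n,t]$ we have $\|p\|\lesssim\sigma\sqrt L$. On $[n',t]$ we have $[s]+[p]\lesssim\vartheta$ and*
$$\begin{aligned}
p_k&=\sigma\sum_{k<i\le t}f_i(s_k)+\tilde O(\sigma+\sigma\vartheta L),\\
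s_t-s_k&=\sigma\sum_{k<i\le t}\big(\xi_i(s_k)+q(s_k)p_i\big)+\tilde O(\sigma+\vartheta^2L).
\end{aligned}\tag{12}$$
*These statements extend to $[n,t]$ if $\|u\|\lesssim\sigma$ there.*

*Proof.* In the window, $A_k$ vanishes unless $z_k\lesssim\sigma$, in which case $A_k,r_k\lesssim\sigma$. So $\Delta p_k\lesssim\sigma$ throughout the window. Comparison with $x=0$ gives $\sum|r_k|^2\lesssim\sigma^2T$, so $u$ is polynomially bounded in the window by (A2). The local form of (10) therefore applies away from $n$.

Let $j\ge n'$ be the smallest index with
$$X:=\max_{[j,t]}|p|\le\sigma^{1-\eta/2}\sqrt L .$$
This threshold tends to zero. On and near $[j,t]$ we then have $|u_k|\le C\sigma\lambda^{2/3}$, so $\psi=1$. Freezing at $s=s_{k-1}$ gives, except at $\tilde O(1)$ indices near $0$ and $t$,
$$\begin{aligned}
z_k&=\sigma(\hat z_k+p_kz^{\mathbf e})+\tilde O(\sigma^2),\\
\Delta s_k&=\sigma(\xi_k+qp_k)+\tilde O(\sigma^2),\\
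-\Delta p_k&=\sigma(f_k+p_kg_k)+\tilde O(\sigma^2+\sigma X^2).
\end{aligned}\tag{13}$$
Here $g$ is a centered field that is linear in $\varepsilon$, and all coefficients are evaluated at $s_{k-1}$. The excluded indices contribute $\tilde O(\sigma)$ to any sum.

Let $Y=[s]+[p]$ on $[j,t]$. Summing (13) with (7) and (8) gives
$$Y\lesssim\sigma+\sigma\sqrt L\,(Y+X),\qquad X\lesssim\sigma\sqrt L+\sigma L(\sigma+Y+X^2).$$
The first inequality yields $Y\lesssim\sigma+\sigma\sqrt LX$. The second then yields $X\lesssim\sigma\sqrt L+\sigma^{\eta/2}X$. Hence $X\lesssim\sigma\sqrt L$ and $Y\lesssim\vartheta$.

If $j>n'$, then $p_{j-1}$ would also be below the threshold. So $j=n'$. Summing (13) once more with (8) gives (12). The remaining $\tilde O(1)$ steps down to $n$ change $p$ by $\tilde O(\sigma)$, and they do the same to $s$ when $\|u\|\lesssim\sigma$. ∎

When $n=0$, Lemma 2 and (10) give $\|s\|\lesssim\vartheta\sqrt T$ and $\|u\|+\|r\|\le C\sigma\lambda^{2/3}$. This proves strict feasibility in case (B), and for $t\le L$ in case (F).

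## C. The Marginalized Factors

Let $\sigma\le Y\le\sqrt\sigma\le\Gamma\le\sigma^{1/4}$. Call the linearization points on $[1,n]$, with auxiliary numbers $\bar p_k$, *$(Y,\Gamma)$-regular* if
$$\|\bar s\|\le\rho,\qquad\|\bar z\|\le\sigma\lambda,\qquad[\bar s]+[\bar p]\le Y,\qquad\|\bar p\|\le\Gamma,$$
and if, for all but $\lambda^2$ indices,
$$\big|\bar z_k-\sigma\hat z_k(\bar s_k)-\sigma\bar p_kz^{\mathbf e}(\bar s_k)\big|\le\sigma Y.\tag{14}$$
Assume regularity in this section. Fields are evaluated at $\bar s_k$, and $q_k=q(\bar s_k)$, $\kappa_k=\kappa(\bar s_k)$. Define
$$R_0=0,\qquad \Delta R_k=\sigma(q_k-\kappa_kR_{k-1}^2).\tag{15}$$
For small $\rho$ the coefficients are bounded above and away from zero. Hence $c\min(\sigma k,1)\le R_k\le C$.

### C.1. Averaged Equations

We treat two solutions together.

- For $\iota=1$, take a minimizer at time $n+L$ in case (F), and assume $\Gamma\lesssim\sqrt\sigma$.
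- For $\iota=0$, take $\sigma^{-1}$ times the $s_n$ column of $\Sigma^n=\sigma^2(J_n^\top J_n)^{-1}$, where $J_n$ is the Jacobian of $h_1,\dots,h_n$. This vector $x$ satisfies (9) with $r=-J_nx$ and terminal value $p_n=1$.

On the indices up to $n$ put
$$d_k=s_{k-1}-\iota\bar s_k,\qquad X=\|d\|+\|p\|,\qquad \omega=\iota Y+\Gamma X,$$
$$\mu_k=s_k-R_kp_k,\qquad D_k=\mu_{k-1}-\iota\bar s_k .$$

**Lemma 3.** *For $I\subset(0,n]$ with $|I|\le1/\sigma$, the following hold up to errors $\tilde O(\iota\sigma+\sqrt{\sigma|I|}\,\omega)$:*
$$\begin{aligned}
\mu(I)&=\sigma\sum_{I}\big(\iota\xi_k+\iota R_{k-1}f_k-\kappa_kR_{k-1}D_k\big),\\
-p(I)&=\sigma\sum_{I}\big(\iota f_k-\kappa_kD_k-\kappa_kR_{k-1}p_k\big).
\end{aligned}\tag{16}$$

*Proof.* By (10), or its homogeneous version, and by Lemma 2, the quantities $u_k$, $r_k$ and $\Delta p_k$ are $\tilde O(\sigma(\iota+X))$.

Suppose $k$ is not near an endpoint or an exception to (14). For $i$ near $k$,
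$$B_i=B(\bar s_k)+\tilde O(Y),\qquad A_i=\sigma\big(a_i(\bar s_k)+\bar p_kB'z^{\mathbf e}\big)+\tilde O(\sigma Y),\qquad d_i-d_k\lesssim\omega .$$
So (11) applies with $\tilde y=\sigma(\iota\varepsilon-ad_k)$ and $\beta\lesssim\sigma\omega$. It gives
$$\begin{aligned}
\Delta s_k&=\sigma(\iota\xi_k+q_kp_k+g^1_kd_k)+\tilde O(\sigma\omega),\\
-\Delta p_k&=\sigma(\iota f_k-\kappa_kd_k+g^2_kd_k+g^3_kp_k+\iota g_k^4\bar p_k)+\tilde O(\sigma\omega).
\end{aligned}$$
Here $g^2_k=\kappa_k-a_k^\top(\Pi a)_k$, and the other three fields are linear in $\varepsilon$. All four are centered.

Let $Z$ be the largest value of $[s]+[p]$ on an interval of length at most $1/\sigma$. By (7) and (8), the $g$-terms, the remainders and the excluded indices contribute
$$\tilde O\Big(\sigma(\iota+X)+\sigma\sqrt{|I|}\,(X+\iota\Gamma)+\sigma|I|(Z+\omega)\Big)$$
to a sum over $I$. The other terms contribute $\tilde O(\iota\sigma\sqrt{|I|}+\sigma|I|(\iota Y+X))$. Therefore $Z\lesssim\iota\sigma+\sqrt\sigma(X+Z+\omega)$, which gives $Z\lesssim\omega$. With the stated error, it follows that
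$$s(I)=\sigma\sum_I(\iota\xi_k+q_kp_k),\qquad -p(I)=\sigma\sum_I(\iota f_k-\kappa_kd_k).$$

Now use (15) and the identities
$$\Delta\mu_k=\Delta s_k-R_{k-1}\Delta p_k-p_k\Delta R_k,\qquad d_k=D_k+R_{k-1}p_{k-1}.$$
Replacing $p_{k-1}$ by $p_k$ costs $\tilde O(\sigma\omega)$ per step. Multiplication by $R$ preserves the error bound, by summation by parts, because $R$ has bounded variation on $I$. This gives (16). ∎

### C.2. The Covariance

**Lemma 4.** *The entries of $\Sigma^n$ for the last state satisfy*
$$\Sigma^n_{ss}=\sigma\big(R_n+\tilde O(\Gamma)\big),\qquad \Sigma^n_{sw}\lesssim\sigma^2.\tag{17}$$

*Proof.* Take $\iota=0$, so that $D_k=\mu_{k-1}$ and $\mu_0=0$. Forward damping in (16) gives $\|\mu\|\lesssim\Gamma X$. Backward damping gives $\|p\|\lesssim1+\Gamma X$. Hence $X\lesssim1$, $s_n=R_n+\tilde O(\Gamma)$, and $w_n\lesssim\sigma$. ∎

Let $R^0$ solve (15) with the constant coefficients $q,\kappa$. Applying the damping estimate to differences gives
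$$\|R-R^0\|\le C\|\bar s\|\min(\sigma n,1),\qquad R^0_k=\sqrt{q/\kappa}\,\tanh(\sigma\sqrt{q\kappa}\,k)+O(\sigma).\tag{18}$$

## D. Proof of Theorem 1

### D.1. Repeated Marginalization

Consider case (F). Here $\vartheta\lesssim\sigma$, and both errors in (12) are $\tilde O(\sigma)$. At time $n+L$ we have $\bar s_{n+1}=s_n$, and we define $\bar p_{n+1}=p_n$. Lemma 2 gives $\|\bar p\|\lesssim\sqrt\sigma$.

Let $m_j$ be the $s_j$ component of the minimizer of the first $j$ linearized terms, with $m_0=0$. Put $F_k(s)=\sum_{i=k}^{k+L-1}f_i(s)$. We prove by induction that the points are regular with $Y=\sigma^{1-\eta/4}$ and $\Gamma\lesssim\sqrt\sigma$, and that
$$\bar p_k=\sigma F_k(\bar s_k)+\tilde O(\sigma),\qquad \bar s_k=m_{k-1}+R_{k-1}\bar p_k+\tilde O(\sigma).\tag{19}$$
Section B gives the case $k=1$. Assume the claim for $k\le n$, and consider a minimizer at time $n+L$.

**An exact identity.** For $1\le j\le n$, stationarity in $x_1,\dots,x_j$ says that these states differ from the minimizer of the first $j$ terms by $\sigma^{-2}\Sigma^j$ applied to the vector $(\partial h_{j+1}/\partial x_j)^\top r_{j+1}$, placed at the last state. By (9), the $s$ component of that vector is $\sigma p_j$. Its $w$ component is $O(|r_{j+1}|)$. Lemma 4 and (10) give
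$$\mu_j=m_j+\tilde O\big(\sqrt\sigma\,|p_j|+\sigma(1+X)\big).\tag{20}$$
This also holds trivially for $j=0$.

**Size of the correction.** By (19) and (20),
$$D_k=-R_{k-1}\bar p_k+\tilde O(\sigma+\sqrt\sigma X).$$
Also $p_n\lesssim\sqrt\sigma$, and $\sigma\sum_If_k\lesssim\sqrt\sigma$ for $|I|\le1/\sigma$. Backward damping in (16) gives $X\lesssim\sqrt\sigma(1+X)$, so $X\lesssim\sqrt\sigma$.

Now (10) gives $\|u\|+\|r\|\le C\sigma\lambda^{2/3}$. Equation (12) at $k=n$ and equation (20) at $j=n$ prove (19) for $n+1$. These deductions use only regularity and $X\le1/\lambda$, so the constants in (19) do not grow during the induction.

**Evolution of the prior.** We now have $\omega\lesssim Y$ and $\mu_j=m_j+\tilde O(\sigma)$. Adding (16) over blocks gives, for every $I\subset(0,n]$,
$$m(I)=\sigma\sum_I\big(\xi_k+R_{k-1}f_k+\sigma\kappa_kR_{k-1}^2F_k\big)+\tilde O\Big(\sigma+\big(\sqrt{\sigma|I|}+\sigma|I|\big)Y\Big),\tag{21}$$
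with the fields evaluated at $\bar s_k$.

For a centered field $g$, a shift $0\le i<L$, and $v\in\{1,R,R^2\}$, we claim
$$\sum_{k\in I}v_{k-1}g_{k+i}(\bar s_k)\lesssim\sqrt{|I|}+|I|Y.\tag{22}$$
On $k\le\lambda^2/\sigma$ the variation of $v$ is $\tilde O(1)$, so (22) follows from (7), (8) and summation by parts. For later $k$, subtract (15) from its translate by $j$. The resulting damped recursion gives
$$|R_{k+j}-R_k|\le CY\sqrt j+Ce^{-c\sigma k}.$$
Thus $[v]\lesssim Y$ there, and (8) applies directly.

Apply (22) to $\xi$, to $f$, and to the $L$ shifts of the field $\kappa(s)f_k(s)$. Since $\sigma L\le\lambda$, equation (21) yields
$$[m]\lesssim\sigma+(\sqrt\sigma+\sigma\sqrt T)\,Y\lesssim\sigma .$$

**Closing the induction.** On $[1,n+1]$, equations (7) and (19), with the elementary bound $[R]\le C\sqrt\sigma$, give
$$[\bar p]\lesssim\sigma+\sqrt\sigma\,[\bar s],\qquad[\bar s]\lesssim\sigma+[\bar p].$$
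So both seminorms are $\tilde O(\sigma)$. Since $\bar s_1=0$, we have $\|\bar s\|\lesssim\sigma\sqrt T$. The bound on $X$ and Lemma 2 then give $\|s\|=o(1)$, so the minimizer is strictly feasible. They also give $\hat s_{n+L}\lesssim\sigma\sqrt T$, because $s_n=\bar s_{n+1}$.

Near $n+1$ we have $d_i\lesssim\sigma$ and $B_i-B(\bar s_{n+1})\lesssim\sigma$. Freezing there proves (14) with error $\tilde O(\sigma^2)$, unless $n+1$ is near $0$. The bounds involving $Y$ have been recovered with a power of $\sigma$ to spare, which completes the induction. From now on we may take $Y\lesssim\sigma$.

### D.2. The Expansion

We show in both cases that, with the fields evaluated at zero,
$$\hat s_T=\sigma\sum_{k\le T}\xi_k+\sum_{k\le T}G_kf_k+\tilde O(\sigma+\vartheta^2T).\tag{23}$$

In case (B), use (12) with $s_0=0$. By (7), replacing $f_i(s_k)$ by $f_i(0)$ changes $p_k$ by $\tilde O(\sigma\vartheta T)$. The coefficient of $f_k$ in $\hat s_T$ is then $\sigma^2q(k-1)=G_k+O(\sigma^2)$, which gives (23).

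In case (F), take $n=T-L$ and $I=(0,n]$ in (21). We replace $R$ by $R^0$, and then $\bar s_k$ by $0$. Each replacement changes a sum of type (22) by $\tilde O(\sigma T)$:

- The difference of the weights has size $\tilde O(\sigma\sqrt T)$ by (18). Its variation on $k\le\lambda^2/\sigma$ has the same order by (15), and its seminorm on later indices is $\tilde O(\sigma)$. Argue as for (22).
- For the second replacement, use (8) with $\bar s_1=0$, and sum by parts against the monotone weights.

Thus $m_n$ changes by $\tilde O(\sigma^2T)$. Add $s_n-m_n$ from (19) and $s_T-s_n$ from (12). By (7), evaluating those terms at zero costs $\tilde O(\sigma+\sigma^2T)$. The coefficient of $f_k$ is
$$\sigma R^0_{k-1}1_{k\le n}+\sigma^2\kappa\!\!\sum_{(k-L)_+<j\le\min(k,n)}\!\!(R^0_{j-1})^2+\big(\sigma R_n^0+\sigma^2q(k-n-1)\big)1_{k>n}.$$
Since $\sigma\kappa(R^0_{j-1})^2=\sigma q-\Delta R_j^0$, the middle sum telescopes. The coefficient equals
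$$\sigma R^0_{(k-L)_+}+\sigma^2q\min(k,L)+O(\sigma^2)=G_k+O(\sigma^2).$$
This proves (23).

### D.3. The Limit Law

A Riemann sum gives $\sigma^2qT+\kappa\sum G_k^2\sim V$, and $V$ has order $\vartheta^2T$. So the remainder in (23) is $o(\sqrt V)$. The bound on $\max_t|\hat s_t|$ follows from Sections B and D.1.

The first sum in (23) is a Gaussian function of $\hat u$, with variance $\sigma^2(qT+O(1))$. Given $\hat u$, the second sum is centered Gaussian with variance $|\Pi(Ga)|_{\ell^2}^2$, where $G$ is extended by zero outside $[1,T]$.

The sequence $G$ is increasing and concave, so $\sum G_k^2\ge cTG_T^2$. By exponential decay and the monotonicity of $G$, the conditional variance has mean $\kappa\sum G_k^2+O(G_T^2)$. It is the squared norm of a Gaussian vector whose covariance has operator norm $O(G_T^2)$. Hence its own variance is $O(G_T^2\sum G_k^2)$, and its ratio to its mean tends to one.

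The two sums are therefore asymptotically independent Gaussians, and $\hat s_T/\sqrt V\Rightarrow N(0,1)$. They are also uncorrelated. Since $|\hat s_T|\le\rho$ and the exceptional event is negligible, $\mathbb E\hat s_T^2\sim V$.

Finally, append the current window estimates at time $T$ to the linearization points, with $\bar p_k=p_{k-1}$. By Lemma 2, (13) and Section D.1, the resulting sequence is regular with $Y\lesssim\vartheta$ and $\Gamma\lesssim\sqrt\sigma+\sigma\sqrt L$. Since $T\ge\sigma^{-2/3}$, we have $\Gamma/\min(\sigma T,1)\lesssim\sigma^{1/6}$. Equations (17) and (18) give $P_T/P\to1$. ∎

## E. Proof of Theorem 2

Assume inductively that $|\bar z_k|\le\sigma\lambda$ and $|\bar s_k|\le\sigma\lambda T$. At time $t\le T$ put $X=\|d\|+\|p\|$. Then
$$\|d\|\le T\|u\|+\sigma\lambda T,\qquad \|p\|\lesssim T\|r\|.$$
So (10) gives $X\lesssim\sigma T(1+X)$, and hence $X\lesssim\sigma T$. Therefore $\|u\|+\|r\|\le C\sigma\lambda^{2/3}$. This proves strict feasibility and continues the induction.

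Freeze at $s=0$, at the times $t$ and $k+L-1$. For $k$ not near $0$ or $t$,
$$r_k=\sigma\nu_k+\tilde O(\sigma^2T),\qquad \bar z_k=\sigma\hat z^L_k+\tilde O(\sigma^2T).$$
The least squares formulas give
$$\mathbb E\,\varepsilon_k(\hat z_k^L)^\top=B\,\mathrm{Cov}(\hat z_k^L),\qquad \mathbb E\,\hat z_k(\hat z_k^L)^\top=\mathrm{Cov}(\hat z_k).$$
Thus $\mathbb E\,\nu_k(\hat z_k^L)^\top=B\,\mathrm{Cov}(\delta^L)$, and the field $(B'\hat z_k^L)^\top\nu_k$ has mean $b_L$. By (7) and (9),
$$p_k=\sigma b_L(t-k)+\tilde O(S_0),\qquad S_0=\sigma\sqrt T+\sigma^2T^2 .$$

Let $S$ be the maximum of $\|s\|$ over all times $t\le T$. Freezing at zero again gives $\Delta s_k=\sigma(\xi_k+qp_k)+\tilde O(\sigma^2+\sigma S)$ away from the ends. Summation yields
$$s_k=\sigma^2qb_L\sum_{i\le k}(t-i)+\tilde O\big(\sigma\sqrt T+\sigma T(S_0+S)\big).$$
It follows that $S\lesssim S_0$. For $2/3<\alpha<1$ the remainder is $o(\sigma^2T^2)$. Taking $k=t=T$ proves the theorem. ∎

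## F. Proof of Theorem 3

Let $\mathcal B_T$ and $M_T$ be the operators on $[1,T]$ at $s=0$. Put $u^\circ=M_T\mathbf e$ and $q_T=\mathbf e^\top M_T\mathbf e$. Exponential decay gives $\|u^\circ\|=O(1)$ and $q_T=qT+O(1)$.

Define $x(\theta)$ by $u=\theta u^\circ/q_T$, so that $s_T=\theta$. The mean of $y_k$ has $\theta$-derivative $(\mathcal B_Tu^\circ)_k/q_T+O(|\theta|/T)$. Since $|\mathcal B_Tu^\circ|_{\ell^2}^2=q_T$, the Fisher information is $(1+o(1))/(\sigma^2qT)$, uniformly on $|\theta|\le K\sigma\sqrt T$.

The van Trees inequality bounds the Bayes risk below by the reciprocal of the mean Fisher information plus the information of the prior (Gill and Levit 1995). A squared cosine prior on this interval has information $C/(K^2\sigma^2T)$. This proves the lower bound.

Under $\theta=0$, the log likelihood ratio of $x(\theta)$ is
$$\frac{\theta}{\sigma qT}\sum_{k\le T}\xi_k-\frac{\theta^2}{2\sigma^2qT}+o_P(1).$$
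By Section D.3, it is jointly asymptotically Gaussian with $\hat s_T/\sqrt V$, with covariance $\theta/\sqrt V$. Le Cam's third lemma (van der Vaart 1998) says that passing to $x(\theta)$ shifts the limiting mean by this covariance and leaves the variance unchanged. Applying it along subsequences proves the last assertion. ∎

## G. Proof of Theorem 4

Block $k$ consists of the frames $(k-1)N<i\le kN$. Factor $k$ contains the inertial terms ending at these frames. Each image observation is assigned to the later of the blocks of its frame and its landmark. By periodicity, this gives a model of the form (1).

**Condition (A1).** Multiply positions, velocities and landmarks by $e^s$, and add $(1-e^s)\mathbf R_0^\top(\mathbf v_1-\mathbf v_0)$ to every accelerometer bias. The body acceleration is constant, so no measurement changes. In our coordinates this family is $x_k=(s,0)$.

**Condition (A2).** Consider a first order perturbation that leaves the images and bias increments of a block unchanged. By rigidity, it moves the block's poses and landmarks by a similarity. Subtract a translation, a rotation about gravity, and a multiple of the scale family. What remains is a rotation by a horizontal vector $\boldsymbol\alpha$.

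The position kinematics force $\delta\mathbf v_i=\boldsymbol\alpha\times\mathbf v_i+(-1)^i\boldsymbol\beta$ for some vector $\boldsymbol\beta$. The bias perturbations are constant. So the accelerometer readings within the block vary by
$$\mathbf R_0^\top\mathbf Z^{-i}\big(\boldsymbol\alpha\times\mathbf g-2(-1)^i\boldsymbol\beta\big)+\delta\mathbf b^a .\tag{24}$$
Let $\zeta=\exp(\sqrt{-1}\,\phi)$. The first term of (24) is a combination of geometric sequences with ratios $\zeta^{\pm1}$. The second has ratios $-\zeta^{\pm1}$ and $-1$, and the third has ratio $1$. These six numbers are distinct. By the Vandermonde determinant, six consecutive zeros of (24) force $\boldsymbol\alpha=\boldsymbol\beta=\delta\mathbf b^a=0$.

If all of factor $k$ is unchanged, this conclusion applies, and the gyroscope then gives $\delta\mathbf b^g=0$. The inertial terms linking the block to frame $(k-1)N$ show that this frame is unperturbed too. The motions we subtracted do not affect $u_k$. Hence $u_k=0$.

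**Positivity of $\kappa$.** Suppose $\kappa=0$. Then $\Pi\mathcal B'M\mathcal B^\top=0$, and multiplying on the right by $\mathcal B$ gives $\Pi\mathcal B'=0$. So for any smooth family $u(s)$ with fixed finite support, the derivative of $\mathcal B(s)u(s)$ at zero lies in the range of $\mathcal B$.

Let $j$ be the second frame of a block, and fix $\mathbf c\ne0$. At scale $s$, perturb the trajectory by
$$\delta\mathbf v_j=-\delta\mathbf v_{j+1}=e^s\mathbf c,\qquad \delta\mathbf p_j=\delta\mathbf p_{j+1}=e^s\mathbf c/2,$$
leaving all other physical variables fixed. This respects the kinematics and defines a finitely supported $u(s)$.

The image variations do not depend on $s$. The accelerometer variations are proportional to $e^s$, and they are nonzero exactly at the first three samples within the block. No other measurement varies. The derivative at zero is thus a variation of those three readings alone.

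If this variation were in the range of $\mathcal B$, it would have the form (24) within the block. But it vanishes at the next six samples, which lie in the block because $N\ge10$. It would therefore vanish at the first three as well, a contradiction. Hence $\kappa>0$. ∎
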